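\documentclass[nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Parsimony, local exhaustivity and level curves:\\ a short proof of pinwheel--dipole universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Romagnoni, Ribot, Bennequin and Touboul argued that exhaustivity and parsimony force the orientation map of the visual cortex to be a pinwheel, and its spatial frequency map to be a dipole. We give a short proof of their theorem. The maps are defined on a closed disc, are continuous off finitely many interior points, have curves as level sets, and take every value in every neighborhood of one point. If such a map is circle-valued with connected level sets, each level set joins that point to the boundary. If it is real-valued with at most two components per level on arbitrarily small discs around the point, it is a dipole on all sufficiently small such discs: each level set is one loop or two arcs, and the loops fill two lobes. The first statement comes from one crossing argument, the second from counting the branches of a level set at the singularity. Examples show that neither local exhaustivity nor the hypothesis on level curves can simply be dropped.
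\end{abstract}

\maketitle

Neurons of the early visual cortex respond selectively to the orientation (OR) and to the spatial frequency (SF) of a stimulus. Their preferences define two maps on the cortical surface, one with values in a circle and the other with values in an interval. The OR map winds around singular points known as pinwheel centers~\cite{BG}. Imaging in the cat indicates that, near the same points, the SF map resembles the potential of a dipole~\cite{Ribot}.

Romagnoni, Ribot, Bennequin and Touboul~\cite{RRBT} gave a topological explanation. Their main theorem says that these two patterns are the only ones that represent all values locally with as few level components as possible. Their proof is the only earlier one we know. For the pinwheel, it examines the ways in which a level set can divide the disc. For the dipole, it sorts level curves into four types, builds a bouquet of two lobes by successive exclusions, and then analyzes the remaining sectors. It concludes up to possible isolated defects.

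Here we replace these case analyses by two observations. For OR, two level sets that join the singularity to the boundary form a barrier, which forces every value to appear on the boundary. For SF, each level set has exactly two branches at the singularity, and these either join into a loop or run separately to the boundary. A further connectedness argument shows that there are no defects on the small discs to which the theorem applies.

\section{Results}

\subsection{Universality of the pinwheel and of the dipole}

Let $\Omega$ be a closed topological disc in the plane, with boundary $\Gamma$ and with $0$ in its interior. A \emph{map} is a continuous function on $\Omega\setminus S$, where $S$ is a finite set of interior points, the singularities. We write $f$ for maps into $\Sone=\R/\pi\mathbb{Z}$, and $g$ for maps into an open interval, which we identify with $\R$.

A \emph{disc} is a closed topological disc $D\subset\Omega$ with $0$ in its interior and no singularity on $\partial D$. The \emph{redundancy} on $D$ is the largest number of connected components of a level set in $D$. The hypotheses are those of Appendix~A of~\cite{RRBT}, with smooth curves relaxed to topological ones.
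\begin{description}
\item[(H1) Regularity] Level sets are curves. That is, each point of a level set has a neighborhood in that set homeomorphic to an interval, and to an open interval if the point is not on $\Gamma$.
\item[(H2) Exhaustivity] Every value is taken in every neighborhood of $0$. In particular $0\in S$.
\item[(H3) Parsimony] There are arbitrarily small discs on which the redundancy is $1$ (for $f$), or at most $2$ (for $g$).
\end{description}
The pinwheel and dipolar topologies are those of Definition~2 of~\cite{RRBT}, recalled in Appendix~\ref{app:proof}. There we prove:

\begin{theorem}\label{thm:main}
Consider maps satisfying (H1) and (H2).
\begin{enumerate}
\item If $f$ has redundancy $1$ on $\Omega$, it has the pinwheel topology on $\Omega$.
\item Let $g$ satisfy (H3), and let $0$ be its only singularity (shrink $\Omega$ if necessary). Then $g$ has the dipolar topology on every disc of redundancy at most $2$ that avoids $\Gamma$, hence on arbitrarily small discs. On a disc of redundancy at most $2$ that meets $\Gamma$, the same holds after discarding the compact level components.
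\end{enumerate}
Consequently, if $f$ and $g$ satisfy (H1)--(H3) at the same point, they form a pinwheel and a dipole centered at that point, at arbitrarily small scales.
\end{theorem}

The number $2$ is optimal: under (H1) and (H2), a real-valued map never has redundancy $1$ (Proposition~\ref{pro:two}).

\subsection{Scope of the hypotheses}

In~\cite{RRBT}, (H1) and (H2) are spelled out for the SF map, while the pinwheel statement is worded with continuity and surjectivity alone. Read literally, that wording is false, and adding only one of (H1) and (H2) does not repair it (Appendix~\ref{app:examples}, examples 1 and 2). We therefore impose both on both maps. Proposition~\ref{pro:onto} describes the exceptions that appear when (H2) is weakened to surjectivity. The restriction on discs that meet $\Gamma$ is also needed (example 3). The discarded components are the isolated defects that~\cite{RRBT} allows.

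\section{Discussion}

Two ingredients of our proof come from~\cite{RRBT}: a loop through the singularity counts twice on a small disc, and the inside of a loop is filled with loops. The simplification is to make the count first, for every level, and to pair it with a lower bound given by the change of sign. This attaches to each level $t$ one upper region $P_t$ and one lower region $N_t$. Every loop encloses one of the two, so there is no third lobe to exclude and there are no sectors to analyze.

The arguments that exclude a closed level curve by an extremum, and that trap nearby levels around a compact component, are standard; see for instance Polulyakh~\cite{Pol}. That work, like that of Sharko and Soroka~\cite{SS}, obtains normal forms up to homeomorphism from the stronger assumption that level curves are locally parallel, as in Whitney's regular families~\cite{Whi}. Equivalence to a model by a homeomorphism is also asserted in Proposition~7 of~\cite{RRBT}. It is not part of their Definition~2, and it does not follow from (H1)--(H3) (example 4).

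\section{Methods}

Theorem~\ref{thm:main} uses three classical facts.
\begin{description}
\item[(T1)] A connected one-dimensional manifold, possibly with boundary, is an interval or a circle~\cite{Gale}.
\item[(T2)] A simple closed curve in the plane can be carried onto a circle, and a compact arc onto a segment, by a homeomorphism of the plane (Jordan--Schoenflies, see~\cite{Moise}). For an arc we call this \emph{straightening}.
\item[(T3)] In a closed disc, a compact connected set $K$ containing two boundary points $p\neq q$ meets every connected set that meets both open boundary arcs between $p$ and $q$.
\end{description}
Fact (T3) is a form of the cross-cut theorem~\cite{New}. If it failed, a component of the relatively open complement of $K$ would contain a cross-cut between the two boundary arcs, and this cross-cut would separate $p$ from $q$.

\appendix

\section{Minimal redundancy forces the pinwheel--dipole architecture}\label{app:proof}

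\subsection{Level sets, pinwheels and dipoles}

We write $L_t$ for the level set of value $t$, and $D^\times=D\setminus\{0\}$. A set \emph{reaches} $0$ if $0$ lies in its closure. Thus (H2) says that every $L_t$ reaches $0$. A \emph{loop} is an open arc in a level set with both ends tending to $0$. Together with $0$ it forms a simple closed curve, whose open inside is its \emph{lobe}.

\begin{definition}
Let $D$ be a disc.
\begin{enumerate}
\item $f$ has the \emph{pinwheel topology} on $D$ if every level set in $D$ is connected, reaches $0$ and meets $\partial D$.
\item $g$ has the \emph{dipolar topology} on $D$ if every level set in $D$ is a single loop or a pair of disjoint arcs from $0$ to $\partial D$, and the lobes form two nonempty nested families, each lobe of one family being disjoint from each lobe of the other.
\end{enumerate}
\end{definition}

Curves may touch $\partial D$ along the way, as two loops of the model dipole $\mathrm{Re}(1/z)$ touch the unit circle.

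\subsection{Orientation maps and universality of the pinwheel}

\begin{theorem}\label{thm:pin}
Let $f$ satisfy (H2) and have redundancy $1$ on a disc $D$. If $f$ is not constant on $\partial D$, it has the pinwheel topology on $D$. Under (H1), it is never constant on $\partial D$.
\end{theorem}

\emph{Proof:} Under (H1), a connected subset of a level set that contains the circle $\partial D$ equals that circle, so it does not reach $0$. This gives the last assertion.

Now take all level sets within $D$, and choose $p,q\in\partial D$ with values $a\neq b$. The set $K=\overline{L_a}\cup\overline{L_b}$ is compact, and it is connected because both closures contain $0$. Every other level set is connected and misses $K$. By (T3), no value other than $a$ and $b$ is taken on both boundary arcs between $p$ and $q$.

By continuity, the image of each of these arcs contains one of the two components of $\Sone\setminus\{a,b\}$. It cannot be the same component, so $f(\partial D)=\Sone$. Every level set thus meets $\partial D$, and it reaches $0$ by (H2). \qed

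This proves part 1 of Theorem~\ref{thm:main}.

\subsection{Spatial frequency maps and universality of the dipole}

\begin{proposition}\label{pro:two}
A map $g$ satisfying (H1) and (H2) has redundancy at least $2$ on every disc.
\end{proposition}

\emph{Proof:} Otherwise the first two paragraphs of the preceding proof apply to $g$. But both boundary arcs take the value $(a+b)/2$. \qed

For the rest of this appendix, $g:\Omega^\times\to\R$ is continuous and satisfies (H1)--(H3), and $D$ is a disc of redundancy at most $2$. A \emph{level component} is a component of some $L_t\cap D$. By (H1) and (T1) it is a circle or an interval, possibly a point, and its endpoints lie on $\partial D$. Since it is closed in $D^\times$, each of its open ends tends to $0$. We call these ends \emph{branches}, and represent them by half-open arcs. A level component without a branch is compact and is called a \emph{defect}.

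\begin{lemma}\label{lem:branches}
Every $L_t$ has exactly two branches. Exactly two components of $\{g\neq t\}$ reach $0$: a component $P_t$ of $\{g>t\}$ and a component $N_t$ of $\{g<t\}$.
\end{lemma}

\emph{Proof:} The set $L_t\cap D$ has at most two components and reaches $0$. It is therefore the union of a compact subset of $D^\times$ and of $k$ disjoint branches, with $1\le k\le4$. On a smaller disc that misses the compact subset, $L_t$ has at least $k$ components. Hence $k\le 2$ by (H3).

The branches and $0$ thus form an arc $A$, which coincides with $L_t\cup\{0\}$ near $0$. Straighten $A$, and let $V$ be a small round neighborhood of $0$. Then $V\setminus A$ has $k$ components, each reaching $0$. The function $g-t$ has constant sign on each of them, and takes both signs by (H2). So $k=2$ and the two signs are opposite. \qed

Any connected subset of $\{g>t\}$ that reaches $0$ lies in $P_t$, and likewise for $\{g<t\}$ and $N_t$. In particular,
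\begin{equation}\label{eq:nested}
P_s\subset P_t\quad\text{and}\quad N_t\subset N_s\qquad\text{for } t<s .
\end{equation}
It follows that $g$ is unbounded on every $P_t$ and on every $N_t$.

\begin{lemma}\label{lem:lobe}
The lobe $\Delta$ of a loop in $L_t\cap D$ is a union of loops, and it equals $P_t$ or $N_t$.
\end{lemma}

\emph{Proof:} A level component that meets $\Delta$ stays in $\Delta$. It misses $\partial D$, so it is a loop or a circle.

Suppose it is a circle $C$. By (H1), $g$ is constant on no open set. Up to a change of sign, the maximum $m$ of $g$ inside $C$ therefore exceeds its value on $C$. The level component through a maximum point is trapped inside $C$, so it is a circle $C'$. A value slightly below $m$ is then taken both inside $C'$ and between $C'$ and $C$. This gives two components of one level that do not reach $0$, and (H2) gives a third, a contradiction.

So $\Delta$ is a union of loops. None has value $t$, since the two branches of $L_t$ lie on $\partial\Delta$. Hence $\Delta$ is a component of $\{g\ne t\}$, and it reaches $0$. \qed

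\begin{theorem}\label{thm:dip}
Once the defects are discarded, $g$ has the dipolar topology on $D$. Any level with a defect also has a loop in $D$.
\end{theorem}

\emph{Proof:} If the two branches of $L_t$ belong to one level component, that component is a loop. Otherwise they belong to two arcs from $0$ to $\partial D$, and redundancy $2$ leaves no room for a defect. By Lemma~\ref{lem:lobe} and~\eqref{eq:nested}, the lobes form two nested families, those of the form $P_t$ and those of the form $N_t$.

If two lobes $P_s$ and $N_t$ met, both would contain the loop through a common point, and hence its lobe. There we would have $s<g<t$, whereas $g$ is unbounded on every lobe. So the families are disjoint.

Finally, join a point of $N_0$ to $\partial D$ by a path in $D^\times$. Take $t>0$ larger than all values of $g$ on this path and on $\partial D$. Then $L_t$ misses $\partial D$, so it has a loop in $D$. Its lobe is not $N_t$, which contains the path, so it is $P_t$. The same argument for $-g$ shows that the other family is nonempty. \qed

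\subsection{Absence of defects on interior discs}

Theorem~\ref{thm:dip} gives the dipole up to defects, as in~\cite{RRBT}. We now remove them.

\begin{proposition}\label{pro:nodefect}
If $D$ avoids $\Gamma$, there are no defects.
\end{proposition}

\emph{Proof:} Let $W$ be the union of the defects. It misses every lobe by Lemma~\ref{lem:lobe}, so $W\ne D^\times$. As $D^\times$ is connected, it suffices to show that $W$ is open and closed in $D^\times$.

\emph{$W$ is open.} Let $K$ be a defect of value $t$. Choose $\varepsilon>0$ smaller than the distance from $K$ to the rest of $(L_t\cap D)\cup\{0\}$. On the compact set of points of $D$ at distance $\varepsilon$ from $K$, we have $|g-t|\ge\delta$ for some $\delta>0$. Near $K$ we have $|g-t|<\delta$, so the level components of nearby points cannot cross that set. They are defects.

\emph{$W$ is closed.} Suppose that $q_n\in W$ tend to $p\in D^\times\setminus W$, and put $t=g(p)$, $s_n=g(q_n)$. The level $t$ has at most one defect, which is compact, so $s_n\ne t$ for large $n$. After passing to a subsequence and changing the sign of $g$ if necessary, all $s_n>t$.

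An arc of $L_t\cap D$ joins $p$ to $0$. Since it avoids $\Gamma$, we can prolong it slightly beyond $p$ by (H1), and beyond $0$ along the other branch. Straighten the resulting arc. It coincides with $L_t\cup\{0\}$ near each point of the segment $[0,p]$. It therefore cuts a thin open rectangle around $[0,p]$ into two halves that lie in $\{g\neq t\}$ and reach $0$. Hence some $q_j$ lies in $P_t$.

Join $q_j$ to a point of $P_{t+1}$ by a path in $P_t$. For large $n$, we have $s_n<t+1$ and $g>s_n$ on this path, so $q_j\in P_{s_n}$. Also $p\in N_{s_n}$, because the level component of $p$ reaches $0$. Thus both open sets $P_{s_n}$ and $N_{s_n}$ meet $W$. But the level $s_n$ has a defect, hence a loop, so one of them is a lobe. This is a contradiction. \qed

Theorem~\ref{thm:dip} and Proposition~\ref{pro:nodefect} give part 2 of Theorem~\ref{thm:main}. For the statement on pairs, apply Theorem~\ref{thm:pin} to $f$ and part 2 to $g$, on the small discs provided by (H3). This completes the proof of Theorem~\ref{thm:main}.

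\section{Limits of universality}\label{app:examples}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Orientation maps that are only surjective}

\begin{proposition}\label{pro:onto}
Let $f$ be surjective, with redundancy $1$ on $\Omega$. Then $S\neq\emptyset$. If $f$ satisfies (H1), or if $S$ is a single point, then either $f$ has the pinwheel topology around a point of $S$, or $f=F \bmod \pi$ for a continuous real function $F$ whose range is a half-open interval of length $\pi$.
\end{proposition}

\emph{Proof:} Suppose $f$ has a continuous real lift $F$. Then $F$ is constant on each level set of $f$, since these are connected. The range of $F$ is thus an interval that projects bijectively onto $\Sone$, so it is half-open of length $\pi$. It is not compact, so $S\ne\emptyset$.

If there is no lift, $f$ has nonzero degree on the small circles around some point of $S$, and (H2) holds at that point. If it is the only singularity, $f$ also has nonzero degree on $\Gamma$, and is not constant there. Under either assumption, Theorem~\ref{thm:pin} applies. \qed

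\subsection{Four examples}

\emph{1. Surjectivity cannot replace (H2).} For $0\le s<1$, let $C_s$ be the circle with center $\min(s/2,1-s)$ on the real axis and radius $1-s$. These nested circles, with $0$ removed, partition the punctured closed unit disc. Put $f=\pi s$ on $C_s$. This map is continuous and surjective, has no limit at $0$, satisfies (H1) and has redundancy $1$. Only one of its levels meets $\Gamma$.

\emph{2. (H1) cannot be dropped.} On the punctured closed unit disc, put
\[
f(re^{i\phi})=2\arctan\big((1/r-1)\sin(\phi/2)\big),\qquad 0\le\phi\le2\pi .
\]
The zero level is the union of $\Gamma$ and a radius, and every other level is a loop that misses $\Gamma$. So $f$ satisfies (H2) with redundancy $1$, and is not a pinwheel. For SF, compose $\mathrm{Re}(1/z)$ with a nondecreasing surjection of $\R$ that is constant on an interval. Then (H2) and (H3) persist, but one level set has interior points.

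\emph{3. Defects can occur on a disc that meets $\Gamma$.} Use the coordinate $w=1/z=u+iv$, in which the singularity is at infinity. Let $\Omega$ be the union of the complement of the open square $(-1,1)^2$ in the sphere and of the rectangle $Q=[\frac12,1]\times[-\frac12,\frac12]$. Put $g=2-u$ on $Q$ and $g=u$ elsewhere. Then (H1)--(H3) hold and the redundancy on $\Omega$ is $2$. Each level in $(1,\frac32]$ consists of a loop and a segment in $Q$.

\emph{4. A dipole need not be equivalent to the model by a homeomorphism.} In the same coordinate, let $\Omega=\{|w|\ge1\}\cup\{\infty\}$ and $Q_n=[2^{-n-1},2^{-n}]\times[2,5]$ for $n\geq1$. Let $h$ be the identity outside these rectangles. On $Q_n$, let $h$ be a diffeomorphism equal to the identity near $\partial Q_n$, which folds the vertical midline so that a subarc $A_n$ of its image goes from $v=3$ to $v=4$ and back to $v=3$.

The map $g=u\circ h^{-1}$ is continuous, since $|g-u|\le2^{-n}$ on $Q_n$. Its level sets are smooth curves, and (H1)--(H3) hold. Both endpoints of the level arc $A_n$ tend to $3i$, yet $A_n$ has diameter at least $1$. For $\mathrm{Re}(1/z)$, level arcs whose endpoints tend to a common nonsingular interior point shrink to that point, and homeomorphisms preserve this property. Repeating the construction at heights tending to infinity rules out an equivalence on any neighborhood of the singularity.

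\end{document}
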